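\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{problem}{Problem}

\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\ensuremath{\mathsf{P}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\Comp}{\textsc{Comp}}
\newcommand{\Ext}{\textsc{Ext}}
\newcommand{\lend}{{\vdash}}
\newcommand{\rend}{{\dashv}}

\begin{document}

\title{Completing sign mappings: patterns on $r+1$ elements simulate every
$k$-SAT encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we determine which complexities occur when a partial sign
mapping of rank~$r$ has to be completed while avoiding a family of patterns
on $r+1$ elements. As the rank ranges over all integers, they are exactly the
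complexities of extending partial assignments in polynomial-time $k$-SAT
encodings. In particular, one such completion problem is Turing equivalent to
integer factoring and, if $\PP\neq\NP$, every sufficiently large rank contains
an \NP-intermediate one. Bergold, Scheucher, and Schr\"oder proved thousands of
these problems \NP-complete by an automatic search for gadgets. We show that, if
$\PP\neq\NP$, no algorithm enumerates the \NP-complete families of all ranks.
Without any complexity assumption, it is undecidable whether a given family of
arbitrary rank has a gadget for a certain fixed clause.
\end{abstract}

\section{Introduction}

Which forbidden substructures make it hard to complete a partial combinatorial
structure? For sign mappings, which give a sign to each $r$-tuple of an ordered
set, the first answers were found one structure at a time. Completion is easy
for permutations, but \NP-complete for cyclic orders~\cite{GM} and for
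CC-systems~\cite{Knuth}.

Bergold, Scheucher, and Schr\"oder~\cite{BSS} began a systematic study. They
forbid a family $\F$ of patterns on $r+1$ elements, the smallest number on
which two tuples can interact, and let a SAT solver look for the gadgets of a
reduction from 3SAT. This proves hardness for $41$ families of rank~$3$ and
$2328$ families of rank~$4$, and it led them to a hard family in each even rank
$r\ge4$. Their work suggests three questions. Is each of these completion
problems either in \PP\ or \NP-complete? Can a better search eventually
recognize every hard family? And if no small gadget is found, is there a size
at which the search may stop?

There is a good reason to expect positive answers. Such a family is just one
Boolean relation of arity $r+1$. If this relation may be imposed on arbitrary
tuples of variables, then Schaefer's theorem~\cite{Schaefer} gives a dichotomy
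with a decidable criterion, and the existence of gadgets is decidable by means
of polymorphisms~\cite{Geiger}. The completion problem differs in that the
relation is imposed on all $(r+1)$-element subsets of an ordered set.

\subparagraph{Results}
All three questions have a negative answer when the rank is unrestricted, the
first two under the assumption $\PP\ne\NP$. The reason is a simulation theorem.
Take any polynomial-time algorithm that writes CNF formulas of bounded clause
width. Then the problem of extending partial assignments of these formulas is
polynomially equivalent to the completion problem for some rank $r$ and some
family of patterns on $r+1$ elements (Theorem~\ref{thm:main}). Conversely, each
completion problem is such an extension problem. From this we derive
\NP-intermediate families (if $\PP\neq\NP$), a family equivalent to factoring,
and a tractable family which has gadgets for all Boolean formulas
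(Theorem~\ref{thm:examples}). We also obtain the undecidability results
(Theorem~\ref{thm:undecidable}). Our ranks are large, and we do not classify any
further families of rank $3$ or~$4$.

The difficult direction is the upper bound on the complexity. A pattern sees
only $r+1$ signs, two different $(r+1)$-element subsets share at most one sign,
and the elements have no names or colors. Whatever mechanism we build from
patterns, an input may use its parts in unintended places. We deal with this
by making a single plus sign force a rigid frame on the whole ground set
(Section~\ref{sec:packing}). Inside the frame, we let choices interact only
after they have crossed a complete computation table
(Section~\ref{sec:grid}).

\subparagraph{Related work}
Trevisan et al.~\cite{TSSW} reduced the search for optimal gadgets between
constraint satisfaction problems to a finite linear program. Intermediate
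problems go back to Ladner~\cite{Ladner}. Dichotomies are known to fail for
several fragments of existential second-order logic~\cite{FV}, for
infinite-domain constraint satisfaction~\cite{BG}, and for ordering a graph so
as to avoid finitely many ordered subgraphs~\cite{KN}. In the last setting the
order is the solution and the patterns can be large. In ours the order is given
and the patterns have the least nontrivial size. Tractability has recently been
shown to be undecidable for planar counting problems~\cite{Planar}.

Apart from~\cite{BSS}, the closest work is by Bodirsky and Guzm\'an-Pro. They
ask whether a graph sandwich problem with finitely many forbidden subgraphs can
be \NP-intermediate~\cite{Sandwich}. In~\cite{ESO} they study extensional ESO, a
logic for completion problems with an arbitrary first-order condition. They
conjecture that it contains \NP-intermediate problems, and show that it does not
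capture all of \NP\ up to polynomial equivalence unless
$\mathsf{E}=\mathsf{NE}$. Our problems belong to this logic. Thus
Theorem~\ref{thm:examples}(a) gives examples of the conjectured kind, and one
should not expect Theorem~\ref{thm:main} to extend to every problem in \NP.

We use three classical tools: computation tables~\cite{Cook}, least models of
Horn formulas~\cite{DG}, and Ladner's delayed diagonalization.

\section{Preliminaries}
\label{sec:prelim}

We follow the terminology of~\cite{BSS}. A \emph{sign mapping} of rank $r$ on
$[N]=\{1,\dots,N\}$ is a mapping $\sigma:\binom{[N]}{r}\to\{+,-\}$. We identify
sets with increasing tuples. Listing the signs in lexicographic order turns
$\sigma$, and its restriction to any subset of $[N]$, into a word. The mapping
\emph{avoids} a family $\F$ of words if no restriction gives a word of $\F$. We
call $\F$ a \emph{local family of rank $r$} if $\F\subseteq\{+,-\}^{r+1}$. A
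partial sign mapping is given as a word over $\{+,?,-\}$.

\begin{problem}[$\F$-\Comp]
Given a partial sign mapping, decide whether it is completable, that is, whether
it extends to an $\F$-avoiding sign mapping on the same set.
\end{problem}

We identify $+$ with true and with $1$, and $-$ with false and with $0$. A
\emph{gadget} for a Boolean formula $\psi$ is a partial sign mapping $\sigma$
together with distinct unset tuples, one for each variable of $\psi$, that has
the following property. If an assignment $\alpha$ is written into these tuples,
then the resulting partial mapping $\sigma_\alpha$ is completable exactly when
$\alpha$ satisfies $\psi$.

For a constant $k$, a \emph{$k$-SAT encoding} $\Phi$ is a polynomial-time
algorithm which, on input $w\in\{0,1\}^*$, either rejects or outputs a CNF
formula $\Phi_w$ with at most $k$ literals per clause.

\begin{problem}[$\Phi$-\Ext]
Given $w$ and a partial assignment, decide whether $w$ is not rejected and the
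assignment extends to a solution of $\Phi_w$.
\end{problem}

Unless we speak of Turing reductions, a reduction is a polynomial-time many-one
reduction which may also output the answer directly.

We write Horn clauses as $a_1\wedge\dots\wedge a_i\to b$ or
$a_1\wedge\dots\wedge a_i\to\bot$. A formula has the \emph{two-minus property}
if every partial assignment that does not extend to a solution remains
non-extendable after unsetting all its minus entries except at most two suitably
chosen ones. Horn formulas have this property: the closure of the plus entries
under the implications either violates a clause or meets a minus entry. A
$2$-CNF with only positive literals has it as well. The property is preserved by
conjunctions of formulas on disjoint sets of variables.

\subsection{Layer systems}

Our proof passes through an intermediate type of structure, which consists of
several graphs on one ordered vertex set. A \emph{layer system} $\LL$ has
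finitely many \emph{layers}, among them a \emph{choice layer} $C$. For each $n$
it defines a CNF formula $\LL_n$. The variables are the \emph{facts} $A(x,y)$,
where $A$ is a layer and $1\le x<y\le n$. The clauses come from a finite list of
rules of three kinds.
\begin{itemize}
\item A \emph{pair rule} is a nonempty Horn clause on the layers, such as
$A\wedge A'\to B$. It is imposed on every pair $(x,y)$.
\item A \emph{triple rule} of a layer $A\ne C$ is a nonempty Horn clause on the
symbols $xy,xz,yz$. It is imposed on $A(x,y),A(x,z),A(y,z)$ for all $x<y<z$.
\item The \emph{choice rule}, which is always present, demands
$C(x,z)\vee C(y,z)$ for all $x<y<z$.
\end{itemize}
Note that a triple rule involves one layer only. The choice rule says that, for
each $z$, at most one fact $C(x,z)$ is false. The problem $\LL$-\Comp\ asks
whether a given partial assignment extends to a solution of $\LL_n$. Gadgets for
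$\LL$ are defined as above, with facts in place of tuples.

\section{Universal structures}
\label{sec:results}

\begin{theorem}
\label{thm:main}
Given $k$ and a $k$-SAT encoding $\Phi$, one can compute a rank $r$ and a local
family $\F$ of rank $r$ such that
\begin{itemize}
\item[(a)] for every $w$ that is not rejected, a gadget for $\Phi_w$ can be
computed in polynomial time;
\item[(b)] $\F$-\Comp\ reduces to $\Phi$-\Ext.
\end{itemize}
In particular, $\F$-\Comp\ and $\Phi$-\Ext\ reduce to each other.
\end{theorem}

Every finite family of patterns, on any number of elements, has an obvious
$k$-SAT encoding with one variable per tuple. Hence local families realize
exactly the complexities of the problems $\Phi$-\Ext, and larger patterns yield
no further ones. For instance, the completion of matroids of any fixed rank is
equivalent to $\F$-\Comp\ for a local family $\F$.

\begin{theorem}
\label{thm:examples}
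\leavevmode
\begin{itemize}
\item[(a)] If $\PP\ne\NP$, then for every sufficiently large $r$ there is a
local family $\F$ of rank $r$ such that $\F$-\Comp\ is neither in \PP\ nor
\NP-hard, even under Turing reductions.
\item[(b)] There is a local family $\F$ such that $\F$-\Comp\ is equivalent to
integer factoring under polynomial-time Turing reductions.
\item[(c)] There is a local family $\F$ which has a gadget for every Boolean
formula, although $\F$-\Comp\ is in \PP.
\end{itemize}
\end{theorem}

By part~(c), gadgets alone do not imply hardness unless $\PP=\NP$. Some further
ingredient, such as the combination lemma of~\cite{BSS}, is needed. In the next
theorem the rank is part of the input.

\begin{theorem}
\label{thm:undecidable}
\leavevmode
\begin{itemize}
\item[(a)] If $\PP\neq\NP$, then neither the set of local families $\F$ for
which $\F$-\Comp\ is \NP-complete nor the set of those for which it is in \PP\
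is recursively enumerable.
\item[(b)] It is undecidable whether a given local family has a gadget for the
clause $x_1\vee\dots\vee x_{579}$. Among the families that have one, the size of
a smallest such gadget is not bounded by any computable function of the rank.
\end{itemize}
\end{theorem}

Thus, if $\PP\ne\NP$, every sound and algorithmically checkable kind of hardness
certificate misses some \NP-complete local family.

\section{Proof of Theorem~\ref{thm:main}}

The proof consists of two lemmas, which are shown in
Sections~\ref{sec:packing} and~\ref{sec:grid}. The first one packs a layer system
into a single local family.

\begin{lemma}[The Packing Lemma]
\label{lem:packing}
Given a layer system $\LL$, one can compute $r$ and a local family $\F$ of rank
$r$ with the following properties. For $N\ge r+1$ and $n=N-r+1$, the facts of
$\LL_n$ can be identified, in polynomial time, with distinct $r$-tuples of $[N]$
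so that the following holds.
\begin{itemize}
\item[(a)] If $n\ge5$, then there is an explicit further tuple $X^*$ such that
the solutions of $\LL_n$ are exactly the restrictions of the $\F$-avoiding
mappings $\sigma$ with $\sigma(X^*)=+$.
\item[(b)] The set of $\F$-avoiding mappings on $[N]$ is the union of the
solution sets of at most $289$ formulas, which can be computed in polynomial
time. Each is the conjunction, on disjoint sets of variables, of a Horn formula,
a $2$-CNF with only positive literals, and possibly $\LL_n$. The last part
occurs only if $n\ge5$.
\end{itemize}
\end{lemma}

\begin{lemma}[The Grid Lemma]
\label{lem:grid}
Given $k$ and a $k$-SAT encoding $\Phi$, one can compute a layer system $\LL$
such that
\begin{itemize}
\item[(a)] for every $w$ that is not rejected, a gadget for $\Phi_w$ with
$n\ge5$ can be computed in polynomial time;
\item[(b)] $\LL$-\Comp\ reduces to $\Phi$-\Ext;
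\item[(c)] if $\Phi$ rejects every input, then all $\LL_n$ have the two-minus
property.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:grid} to $\Phi$, and Lemma~\ref{lem:packing} to the
resulting system $\LL$. A gadget for $\LL$ becomes a gadget for $\F$ when we add
the entry $\sigma(X^*)=+$. This proves~(a), and hence that $\Phi$-\Ext\ reduces
to $\F$-\Comp.

For (b), let a partial sign mapping on $[N]$ be given. It is completable if
$N\le r$. Otherwise, discard each formula of Lemma~\ref{lem:packing}(b) whose
Horn part or $2$-CNF part has no solution agreeing with the input. This takes
polynomial time. If no formula remains, the answer is no. If a formula without
the part $\LL_n$ remains, the answer is yes. In the remaining case, the input is
completable exactly when its restriction to the facts extends to a solution of
$\LL_n$, and we apply Lemma~\ref{lem:grid}(b).
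\end{proof}

\section{Proof of the Packing Lemma}
\label{sec:packing}

In this section, the $r$-tuples with sign $+$ are called \emph{edges}. For sets
and elements we use $+$ and $-$ to denote insertion and deletion. For an
$(r+1)$-set $P=\{p_1<\dots<p_{r+1}\}$ let
\[
 W(P)=\{i\in[r+1] : P-p_i\text{ is an edge}\}.
\]
This set determines the sign pattern of $P$ and vice versa. Hence we can
specify a local family by conditions on $W(P)$. We write these as clauses on
\emph{positions}; for example, $i\to j$ means that $i\in W(P)$ implies
$j\in W(P)$.

\subsection{The forbidden patterns}

Let $\LL$ have $m-3$ layers, so $m\ge4$. Give the choice layer the index $m$ and
the other layers the indices $3,\dots,m-2$. The indices $1$, $2$, and $m-1$ are
auxiliary. Put
\[
 r=5m+8,\qquad \beta=5m+4 .
\]
The following positions are \emph{open}:
\begin{itemize}
\item the \emph{selectors} $s_j=5j-1$ for $1\le j\le m$;
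\item the \emph{labels} $\ell_j=5j+3=s_{j+1}-1$ for $1\le j<m$, and
$\ell_m=5m+1$;
\item the positions $f_j=5j+1$ for $0\le j\le m-3$;
\item the \emph{data positions} $\beta,\beta+1,\beta+2$, and the positions
$\beta-1$, $\beta+3$, and $r+1$.
\end{itemize}
All other positions are \emph{closed}. The family $\F$ consists of the patterns
that violate at least one of the following conditions.
\begin{itemize}
\item[(F1)] $W(P)$ contains no closed position.
\item[(F2)] $(\beta-1)\to i$ and $(\beta+3)\to i$ for each data position $i$.
\item[(F3)] $\ell_1\to s_1$, and $\ell_j\to s_{j-1}$ for $2\le j\le m$.
\item[(F4)] $\ell_m\leftrightarrow(r+1)$, $\ f_0\to f_1$, and $\ell_m\to f_j$
for all $j$.
\item[(F5)] If $W(P)$ contains a label, then it contains no other label, at most
one selector, and neither $\beta-1$ nor $\beta+3$.
\item[(F6)] $\ell_1\to i$ and $\ell_2\to i$ for each data position $i$.
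\item[(F7)] Each pair rule, with layer $j$ replaced by $s_j$ and with the
additional premises $s_1$ and~$s_2$.
\item[(F8)] Each triple rule of layer $j$, with $yz,xz,xy$ replaced by
$\beta,\beta+1,\beta+2$ and with the additional premise $\ell_j$.
\item[(F9)] $\ell_m\to\beta\vee(\beta+1)$.
\end{itemize}
All conditions except (F9) are conjunctions of Horn clauses.

Split the ground set into
\[
 K=[\beta]\cup\{N-2,N-1,N\}\qquad\text{and}\qquad D=[N]\setminus K .
\]
Then $|K|=r-1$ and $|D|=n$. We regard $D$ as the vertex set of $\LL_n$. The fact
of layer $j$ on a pair $e\subseteq D$ is identified with the tuple $K-s_j+e$.
The idea is that the sets $K+e$ check the pair rules, and that the sets
$K-s_j+t$, for triples $t\subseteq D$, check the triple rules. For this the
latter sets must carry their labels.

\subsection{Extending a solution}

Let $\Pi$ consist of the following pairs of elements of $K$:
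\begin{gather*}
 \{s_j,s_{j+1}\}\quad(1\le j<m),\qquad
 \{s_1,s_1+1\},\qquad \{s_m,\ell_m+1\},\qquad \{s_m,N\},\\
 \{f_j,s_m\}\ \text{ and }\ \{f_j,s_{m-2}+1\}\quad(0\le j\le m-3).
\end{gather*}

\begin{claim}
\label{cl:extend}
Given a solution of $\LL_n$, take as edges the true facts, the tuples $K-s_1+e$
and $K-s_2+e$ for all pairs $e\subseteq D$, and the tuples $K-\pi+t$ for all
$\pi\in\Pi$ and all triples $t\subseteq D$. This sign mapping avoids $\F$.
\end{claim}

\begin{proof}
The table lists all sets $P$ with $W(P)\neq\emptyset$. Here $e,t,u$ are subsets
of $D$ of sizes $2,3,4$, we have $\pi\in\Pi$, and $*$ stands for a set of data
positions. To read off the entries, note that deleting an element of $[\beta]$
lowers the positions of the larger elements of $[\beta]$ by one.
\[
\begin{array}{l|l}
 P & W(P)\\ \hline
 K+e & s_1,\ s_2,\ \text{and the selectors of the true facts on }e\\
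 K-s_1+t & s_1,\ \ell_1,\ *\\
 K-s_j+t\quad(2\le j<m) & s_{j-1},\ \ell_j,\ *\\
 K-s_m+t & f_0,\dots,f_{m-3},\ s_{m-1},\ \ell_m,\ r+1,\ *\\
 K-f_j+t & s_{m-2},\ \ell_{m-1}\\
 K-(s_{m-2}+1)+t & f_0,\dots,f_{m-3}\\
 K-(s_1+1)+t & s_1\\
 K-(\ell_m+1)+t,\quad K-N+t & s_m\\
 K-\pi+u\quad(N\notin\pi) & \beta-1,\ \beta,\ \beta+1,\ \beta+2\\
 K-\{s_m,N\}+u & \beta,\ \beta+1,\ \beta+2,\ \beta+3
\end{array}
\]
The empty set satisfies all conditions, and each line satisfies (F1)--(F5). The
premises of (F7) occur only in the first line, where (F7) states the pair rules
on $e$. In $K-s_j+t$, the set $*$ contains all data positions if $j\le2$, which
gives (F6). If $j$ is the index of a layer, then $*$ records the true facts of
this layer on $t$, which gives (F8) and (F9). Finally, $\ell_{m-1}$ does not
occur in (F6)--(F9).
\end{proof}

\subsection{Rigidity}

Now fix an arbitrary $\F$-avoiding mapping on $[N]$. Call an $(r+1)$-set $P$
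\emph{active} if $\ell_m\in W(P)$. These are the only sets on which (F9) has an
effect.

\begin{claim}
\label{cl:rigid}
Every active set has the form $K-s_m+t$ with a triple $t\subseteq D$, or the
form $K-\beta+t$ with a triple $t\subseteq D\cup\{\beta\}$.
\end{claim}

\begin{proof}
We use (F1) in the following form: if $X$ is an edge and $q\notin X$, then the
position of $q$ in $X+q$ is open. Let $P=\{p_1<\dots<p_{r+1}\}$ be active. By
(F4), the tuples $P-p_{r+1}$ and $P-p_{f_j}$ are edges. In particular, $P-p_1$
is an edge.

Suppose that there is an element $q<p_1$, and let $Q=P-p_1+q$. Then
$f_0=1\in W(Q)$, and hence $f_1\in W(Q)$. Inserting $p_1$ into the corresponding
edge puts it at the closed position $2$. So $p_1=1$. Similarly, suppose that
$q>p_{r+1}$, and let $Q=P-p_{r+1}+q$. Then $r+1\in W(Q)$, and hence
$\ell_m\in W(Q)$. Inserting $p_{r+1}$ into the corresponding edge puts it at the
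closed position $r$. So $p_{r+1}=N$.

Next suppose that $p_i<q<p_{i+1}$. The element $q$ has position $i$ in
$P-p_1+q$ and position $i+1$ in $P-p_{r+1}+q$. Both positions are open, so
\[
 i\in\{\ell_1,\dots,\ell_{m-1}\}\cup\{\beta-1,\beta,\beta+1,\beta+2\}.
\]
Assume $i=\ell_j$ with $j\le m-2$, and put $g=\max(j-1,1)\le m-3$. Then
$s_g<f_g<\ell_j$. In $Q=P-p_{f_g}+q$ the element $q$ has position $\ell_j$.
Hence $\ell_j\in W(Q)$, and $Q-p_{s_g}$ is an edge by (F3). Inserting $p_{f_g}$
into this edge puts it at the closed position $f_g-1=5g$, a contradiction.

Finally, assume that $i=\ell_{m-1}$ and that two elements $q<q'$ lie between
$p_i$ and $p_{i+1}$. For $Q=P-p_1+q'$ we have $\ell_{m-1}\in W(Q)$, and hence
$s_{m-2}\in W(Q)$. Inserting $q$ into the corresponding edge puts it at the
closed position $\ell_{m-1}-1=5m-3$, again a contradiction.

Thus $p_1,\dots,p_{\beta-1}$ start at $1$ and are consecutive, except that the
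single element $s_m=\ell_{m-1}+1$ may be skipped. The last three elements of $P$
are $N-2,N-1,N$. This leaves the two stated forms.
\end{proof}

We refer to the two forms in Claim~\ref{cl:rigid} as the \emph{proper class} and
the \emph{degenerate class}. Each consists of the sets $K'+t$ with
$t\in\binom{E}{3}$, where $E=[N]\setminus K'$ is an interval and $K'$ has
$\beta-1$ elements below $E$ and three above it. Call $K'+t$ \emph{wide} if
$\min t$ is one of the two smallest elements of $E$ and $\max t$ is one of the
two largest. If $|E|\le4$, then all sets of the class are wide.

\begin{claim}
\label{cl:spread}
If a class contains an active set that is not wide, then all sets of this class
are active.
\end{claim}

\begin{proof}
Call $t$ active if $K'+t$ is. Let $t$ be active, let $q\in E$ with $q<\min t$,
and let $a$ be the $\ell_m$-th element of $K'$. Inserting $q$ into the edge
$K'-a+t$ puts it at position $\beta-1$. By (F2), the tuple $K'-a+(t+q-x)$ is an
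edge for each $x\in t$. So $t+q-x$ is active. The same holds for $q>\max t$: use
the edge $K'-N+t$, the position $\beta+3$, and the equivalence in (F4).

Identify $E$ with $[h]$. Since the two operations are mirror images of each
other, we may assume that some active triple has maximum $z\le h-2$. Inserting
$h-1$ and $h$ gives the active triple $\{z,h-1,h\}$. Now insert those of $3,2,1$
that are smaller than $z$, in this order, each time dropping the largest
element. This shows that $\{1,2,3\}$ is active. From there we reach any triple by
inserting its elements larger than $3$ in increasing order.
\end{proof}

\begin{claim}
\label{cl:frame}
Suppose that $n\ge5$ and that all proper sets are active. Then the following
holds for all pairs $e$ and triples $t$ in $D$.
\begin{itemize}
\item[(i)] For each $j$, the set $W(K-s_j+t)$ contains $\ell_j$, no other label,
and neither $\beta-1$ nor $\beta+3$.
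\item[(ii)] The tuples $K-s_1+e$ and $K-s_2+e$ are edges, and $W(K+e)$ contains
no label.
\end{itemize}
Moreover, when these signs are substituted into (F1)--(F9), the clauses that
contain a fact become exactly the clauses of $\LL_n$.
\end{claim}

\begin{proof}
We have $\ell_m\in W(K-s_m+t)$ by assumption. If $\ell_j\in W(K-s_j+t)$ and
$j\ge2$, then $K-s_{j-1}-s_j+t$ is an edge by (F3). The element $s_j$ has
position $\ell_{j-1}$ in $K-s_{j-1}+t$, so $\ell_{j-1}\in W(K-s_{j-1}+t)$. Now
(i) follows by induction and (F5), and (ii) follows from (F6) and (F5).

A fact $K-s_j+e$ is contained only in $K+e$, where it belongs to position $s_j$,
and in the sets $K-s_j+t$ with $t\supset e$, where it belongs to a data position.
In $K+e$ the selectors occur in (F3), (F5), and (F7). By (ii), only the pair
rules remain. In $K-s_j+t$ the data positions occur in (F2), (F6), (F8), and
(F9). By (i), only the triple rules of layer $j$ remain, or the choice rule if
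$j=m$.
\end{proof}

\subsection{Splitting the formula}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
For (a), let $t$ consist of the three smallest elements of $D$ and put
$X^*=K-\{s_m,\ell_m+1\}+t$. This is an edge of the mapping in
Claim~\ref{cl:extend}. Conversely, if $X^*$ is an edge, then $K-s_m+t$ is active,
and it is not wide since $n\ge5$. By Claims~\ref{cl:spread} and~\ref{cl:frame},
the facts satisfy $\LL_n$.

For (b), start with the CNF formula that imposes (F1)--(F9) on all
$(r+1)$-sets. Add unit clauses saying that no set outside the two classes is
active. Then pick one of the following at most $17$ options for each class.
\begin{itemize}
\item \emph{Only wide sets are active.} Add the unit clauses that say so. Also
fix, in one of at most $16$ ways, the signs of the tuples $K'+\{x,z\}$, where
$x<z$, the element $x$ is one of the two smallest of $E$, and $z$ is one of the
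two largest.
\item \emph{All sets are active.} This option is used only if $|E|\ge5$. For the
proper class, add the unit clauses (i) and (ii) of Claim~\ref{cl:frame}. For the
degenerate class, add unit clauses saying that each of its sets has $\ell_m$, no
other label, and neither $\beta-1$ nor $\beta+3$ in $W$.
\end{itemize}
By Claims~\ref{cl:rigid}--\ref{cl:frame} and (F5), every $\F$-avoiding mapping
satisfies one of the resulting at most $17^2=289$ formulas. Discard those with
contradictory unit clauses. In the others, substitute the unit clauses into the
remaining clauses. The only clauses that can fail to be Horn come from (F9) on
the two classes.

Under the first option, position $\beta+1$ of every wide set has a fixed sign,
so the class contributes only Horn clauses. Under the second option for the
proper class, $\LL_n$ splits off by Claim~\ref{cl:frame}.

Consider the second option for the degenerate class, and a tuple $K-\beta+e$
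with a pair $e\subseteq D\cup\{\beta\}$. It contains all selectors, so it is not
a fact. It lies only in sets of the degenerate class, where it belongs to a data
position. After the substitution, it therefore occurs only in clauses (F9), and
each of these is a disjunction of two such tuples. They form the $2$-CNF.

No unit clause involves a variable of a part that is split off. Indeed, the unit
clauses concern tuples that belong to a label or to $\beta-1$ or $\beta+3$, the
tuples $K-s_1+e$ and $K-s_2+e$, and tuples $K'+\{x,z\}$ of a class for which the
first option was picked.
\end{proof}

\section{Proof of the Grid Lemma}
\label{sec:grid}

We may assume that $k\ge2$, that every clause of $\Phi_w$ has exactly $k$
literals, and that each of the variables $1,\dots,\nu$ occurs in a clause. To
achieve this we repeat literals, add tautologies, and reject formulas with an
empty clause.

From $\Phi$ we build a deterministic Turing machine $M$. It works on a single
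tape $\lend v\rend$ with $v\in\{0,1,\square\}^*$, whose squares are numbered
from $0$. It starts on square $0$ and never leaves the tape. It checks that $v$
is a binary word $w$ followed by blanks $\square$, and computes $\Phi_w$. Then it
presents the clauses one after another. To present a clause, it erases all old
marks and, for each $i\in[k]$, places a mark on the square whose number is the
variable of the $i$-th literal. The mark is on a separate track and records $i$
and the sign of the literal. Then $M$ enters a state \emph{emit} for one step.
After the last clause, $M$ accepts.

The machine rejects if the format is wrong, if $\Phi$ rejects $w$, if $\nu>|v|$,
or if it runs out of space. Its initial state is not emit, and after halting it
repeats its last configuration. With polynomially many blanks, it accepts in
polynomial time every $w$ that $\Phi$ does not reject.

\subsection{The layer system}

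A layer is \emph{row-constant} if it has the triple rules $xy\leftrightarrow xz$,
and \emph{column-constant} if it has the triple rules $xz\leftrightarrow yz$. Its
facts then depend only on the first or only on the second element, respectively.
Layers have no rules other than those mentioned below.

\subparagraph{Grid}
A \emph{type} consists of a \emph{letter} from $\{\lend,\rend,0,1,\square\}$ and
a \emph{parity} from $\{0,1\}$. For each type we have a row-constant layer,
called a \emph{row type}, and a column-constant layer, called a \emph{column
type}. A \emph{cell} is a pair that has both a row type and a column type. To
impose a pair rule \emph{at cells} of some kind means to take one copy of it for
each matching combination of a row type and a column type, with these two types
as additional premises. The grid rules are as follows.
\begin{itemize}
\item[(G1)] No pair has two row types or two column types.
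\item[(G2)] A layer with the triple rules $xy\to xz$ and $xy\wedge yz\to\bot$
holds at all cells.
\item[(G3)] A layer with the triple rule $xy\to\bot$ holds at cells with column
letter $\rend$. A layer with the triple rule $yz\to\bot$ holds at cells with row
letter $\rend$.
\item[(G4)] Three layers $O,Z,\bar Z$ hold at cells whose two letters are both
$\lend$. Their triple rules are $xz\to\bot$, $\ xy\to yz$, and $yz\to xy$,
respectively.
\item[(G5)] The four \emph{step layers} $S_0,S_1,\bar S_0,\bar S_1$ have the
triple rule $xz\to\bot$, and none of them holds at a cell.
\end{itemize}
The rule $xz\to\bot$ confines a layer to pairs of consecutive elements.

\subparagraph{Moves}
A \emph{move} $A\Rightarrow B$ is a group of rules that copies information to a
neighboring cell. Each move has its own two \emph{transport layers} $T_0,T_1$.
For $p\in\{0,1\}$, a \emph{right move} has the pair rules
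\[
 \begin{array}{ll}
 A\to T_p & \text{at cells of column parity }p,\\
 T_p\to B & \text{at cells of column parity }1-p,\\
 S_p\to T_p, &
 \end{array}
\]
and $T_p$ is transitive, that is, it has the triple rule $xy\wedge yz\to xz$. A
\emph{left move} has the same first two rules, the rule $S_{1-p}\to T_p$, and the
triple rule $xz\wedge yz\to xy$. An \emph{up move} is a right move with row
parity in place of column parity and $\bar S_p$ in place of $S_p$. A right or up
move is \emph{guarded} if it also has the pair rules
\[
 \begin{array}{lll}
 T_p\wedge Z\to S_p, & T_p\wedge\bar Z\to\bot & \text{(right move)},\\
 T_p\wedge\bar Z\to\bar S_p, & T_p\wedge Z\to\bot & \text{(up move)}.
 \end{array}
\]

\subparagraph{Machine}
The \emph{content} of a tape square is its symbol, including its marks, together
with the state of $M$ if the head is on it. For each content $a$ we have layers
$Q_a,Q_a^{\rightarrow},Q_a^{\leftarrow},Q'_a$. We also have two row-constant
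layers $\mathrm{Emit}$ and $\mathrm{Idle}$.
\begin{itemize}
\item[(M1)] At cells with row letter $\lend$, the layer $Q_a$ holds for the
initial content $a$ given by the column letter. For $a\ne b$ we have
$Q_a\wedge Q_b\to\bot$.
\item[(M2)] There are right moves $Q_a\Rightarrow Q_a^{\rightarrow}$, left moves
$Q_a\Rightarrow Q_a^{\leftarrow}$, and up moves $Q'_a\Rightarrow Q_a$. We have
$Q_a^{\rightarrow}\wedge Q_b\wedge Q_d^{\leftarrow}\to Q'_{b'}$ whenever one step
of $M$ turns a content $b$ with left neighbor $a$ and right neighbor $d$ into
$b'$. At cells with column letter $\lend$ or $\rend$ we have the corresponding
rules with one neighbor.
\item[(M3)] At cells with row letter $\rend$, we have $Q_a\to\bot$ if $a$
contains a non-accepting state.
\item[(M4)] At cells, we have $Q_a\to\mathrm{Emit}$ if $a$ contains the state
emit, and $Q_a\to\mathrm{Idle}$ if $a$ contains another state. Moreover,
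$\mathrm{Emit}\wedge\mathrm{Idle}\to\bot$.
\end{itemize}

\subparagraph{Signals}
For $\varepsilon\in\{0,1\}$ we have column-constant layers
$A_\varepsilon,V_\varepsilon$ and a layer $B_\varepsilon$. They carry the value
of a variable. For $i\in[k]$ and $\eta\in\{0,1\}$ we have a row-constant layer
$A_{i,\eta}$ and a layer $B_{i,\eta}$. They carry the value of the $i$-th literal
of a clause.
\begin{itemize}
\item[(V1)] At cells with column letter in $\{0,1,\square\}$, we have $C\to A_0$
if the row letter is $\lend$, and $C\to A_1$ if it is $\rend$.
\item[(V2)] We have $A_\varepsilon\to B_\varepsilon$ at cells with row letter
$\lend$, a guarded up move $B_\varepsilon\Rightarrow B_\varepsilon$, and
$B_\varepsilon\to V_\varepsilon$ at cells with row letter $\rend$.
\item[(V3)] At cells, we have
$V_\varepsilon\wedge\mathrm{Emit}\wedge Q_a\to A_{i,\eta}$ whenever $a$ carries
the mark of an $i$-th literal that has value $\eta$ when its variable has value
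$\varepsilon$.
\item[(V4)] We have $A_{i,\eta}\to B_{i,\eta}$ at cells with column letter
$\lend$, and a guarded right move $B_{i,\eta}\Rightarrow B_{i,\eta}$.
\item[(V5)] At cells with column letter $\rend$, we have
$B_{i,0}\wedge B_{i,1}\to\bot$ for each $i$, and
$B_{1,0}\wedge\dots\wedge B_{k,0}\to\bot$.
\end{itemize}
The \emph{signal layers} are $C$, the layers introduced in this paragraph, and
the transport layers of the guarded moves. An \emph{output fact} is a fact of a
layer $B_{i,\eta}$ at a cell with column letter $\rend$. This completes the
definition of $\LL$.

\subsection{Gadgets}

We identify an assignment with its set of true facts. A set of facts has a
\emph{complete grid} if there is an element $c$ such that
\begin{itemize}
\item the cells are exactly the pairs $(x,y)$ with $x\le c<y$;
\item the letter $\lend$ occurs exactly in row $c$ and column $c+1$, and the
letter $\rend$ exactly in row $1$ and column $n$;
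\item the parities alternate along the rows $1,\dots,c$ and along the columns
$c+1,\dots,n$;
\item $S_p(y,y+1)$ holds for each column $y<n$ of parity $p$, and
$\bar S_p(x-1,x)$ holds for each row $x>1$ of parity $p$.
\end{itemize}
We then write $\gamma_{j,0}=C(c,c+1+j)$ and $\gamma_{j,1}=C(1,c+1+j)$.

\begin{claim}
\label{cl:run}
Let $X$ be a set of facts that has a complete grid and satisfies all pair and
triple rules. Then $M$ accepts the word of column letters, which therefore
specifies a formula $\Phi_w$. At the cell $(c-t,c+1+j)$, the layer $Q_a$ holds
exactly when $a$ is the content of square $j$ at time $t$. The rows in which
$\mathrm{Emit}$ holds correspond to the clauses of $\Phi_w$.

Moreover, suppose that $\gamma_{j,\varepsilon}\in X$ and that the $i$-th literal
of the clause in row $x$ has variable $j$ and takes the value $\eta$ under
$\varepsilon$. Then $B_{i,\eta}(x,n)\in X$.
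\end{claim}

\begin{proof}
On a complete grid, a right, left, or up move $A\Rightarrow B$ derives from $A$
at a cell $(x,y)$ the layer $B$ at $(x,y+1)$, $(x,y-1)$, or $(x-1,y)$,
respectively, provided that this pair is a cell. By (M1), (M2), and induction on
$t$, the correct content is present at each cell, and by (M1) no other content
is. Rule (M3) shows that $M$ has accepted by time $c-1$, and (M4) determines
$\mathrm{Emit}$ in each row. The last statement follows by applying (V1)--(V4)
in turn.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}(a)]
Given $w$, take a complete grid of polynomial size with $n\ge5$. Let its column
letters spell $\lend w\square\cdots\square\rend$, with enough blanks and enough
rows for $M$ to accept. Prescribe its types and steps to be true, and let
$\gamma_{j,1}$ represent the variable $j$.

Suppose that an assignment $\alpha$ is written into these facts and that there
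is a completion. By the choice rule, it contains $\gamma_{j,\alpha(j)}$ for
every $j$. By Claim~\ref{cl:run} and (V5), $\alpha$ satisfies $\Phi_w$.

Conversely, let $\alpha$ satisfy $\Phi_w$. We define a solution as follows. The
types and steps are just those of the grid, and the layers in (G2) and (G3) hold
just at the cells named there. The layer $O$ holds at $(c,c+1)$. The layer $Z$
holds there and at all pairs of columns, and $\bar Z$ holds there and at all
pairs of rows. The machine layers describe the run of $M$. The layer $C$ holds
everywhere except for the facts $\gamma_{j,1-\alpha(j)}$ with $j\in[\nu]$. The
layers in (V1)--(V4) hold where these rules and row- or column-constancy put
them, with each move copying to the neighboring cell. Finally, the transport
layer $T_p$ of a move $A\Rightarrow B$ holds at its steps, at the cells of parity
$p$ where $A$ holds, and at their neighboring cells in the direction of the move.
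For a left move it also holds at all pairs of rows.

The grid rules are immediate. In a right or up move, two pairs $(x,y),(y,z)$ in
$T_p$ are a cell of parity $p$ and an adjacent step, so $(x,z)$ is in $T_p$. In a
left move, consider pairs $(x,z),(y,z)$ in $T_p$ with $x<y$. Either $x$ and $y$
are both rows, or $(x,z)$ is a cell of parity $p$ and $(y,z)$ is a step. In both
cases $(x,y)$ is in $T_p$. A guarded transport layer contains only its steps and
some cells. It does not contain $(c,c+1)$, because $B_\varepsilon$ avoids column
$c+1$ and row $c$ does not emit. Hence the guards hold. Rule (M3) holds since
$M$ accepts, and (V5) holds since $\alpha$ satisfies $\Phi_w$. The other rules
hold by construction.
\end{proof}

\subsection{Arbitrary inputs}

Fix an arbitrary partial assignment for $\LL_n$. The \emph{closure} of a set of
facts is obtained by exhaustively applying the pair and triple rules that have a
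conclusion other than $\bot$. A closed set is \emph{consistent} if it satisfies
all pair and triple rules and contains no fact that is prescribed to be false.

Let $X_0$ be the closure of the facts prescribed to be true. If $X_0$ is
inconsistent, then there is no completion, so assume that it is consistent. For
a fact $\gamma$ of the choice layer, let $X_\gamma$ be the closure of
$X_0\cup\{\gamma\}$. Call $\gamma$ \emph{good} if $X_\gamma$ is consistent, and in
that case call the facts of $X_\gamma\setminus X_0$ \emph{new}. All these sets can
be computed in polynomial time. Every choice fact in a completion is good.

Cells now refer to $X_0$. A \emph{row} is the first element of a cell, and a
\emph{column} is the second. Every row precedes every column. Indeed, cells
$(x,y)$ and $(x',y')$ with $y\le x'$ would put $(x,x')$ and $(x',y')$ into the
layer of (G2), which is forbidden. Since types are row- or column-constant, every
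row and every column form a cell.

\begin{claim}
\label{cl:union}
All new facts belong to signal layers. For every set $\Gamma$ of good facts, the
set $X_\Gamma=X_0\cup\bigcup_{\gamma\in\Gamma}X_\gamma$ agrees with the input and
satisfies all pair and triple rules, except possibly (V5).
\end{claim}

\begin{proof}
Say that $(x,y)$ \emph{encloses} a cell $(x',y')$ if $x\le x'<y'\le y$. Let
$\gamma$ be good. We show by induction along the derivation of $X_\gamma$ that
new facts belong to signal layers and that new transport facts enclose a cell.
Since $X_0$ is closed, each new fact other than $\gamma$ has a new premise. Hence
a new transport fact arises either at a cell or by transitivity from a new
transport fact, and in both cases it encloses a cell. The only rules leading from
a signal layer to a non-signal layer are the guards. Applied to a new fact, a
guard would give a step that encloses a cell. Since steps join consecutive
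elements, this step would be a cell, contrary to (G5). This finishes the
induction.

Apart from (V5), only transitivity has two premises in signal layers. Its
premises $T_p(x,y)$ and $T_p(y,z)$ cannot both enclose a cell, because every row
precedes every column. Thus an instance of a rule other than (V5) with all
premises in $X_\Gamma$ has at most one new premise. All its premises then lie in
$X_0$ or in a single $X_\gamma$, and these sets are consistent.
\end{proof}

\begin{claim}
\label{cl:complete}
If there is a new output fact, then $X_0$ has a complete grid. In this case, if
$B_{i,\eta}(x,n)$ is new in $X_\gamma$, then $x$ is the row of a clause and
$\gamma=\gamma_{j,\varepsilon}$, where the $i$-th literal of this clause has
variable $j$ and takes the value $\eta$ under $\varepsilon$.
\end{claim}

\begin{proof}
Following new premises backwards, we find a chain of new facts from $\gamma$ to
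the given output fact, in which each fact is a premise of the rule deriving the
next. This chain passes through (V1), (V2), (V3), and (V4) in this order. So it
travels by the up move from a row with letter $\lend$ to a row with letter
$\rend$, and later by the right move from a column with letter $\lend$ to a
column with letter $\rend$.

By (G4), any row with letter $\lend$ and any column with letter $\lend$ are
consecutive. Hence they are unique, say $c$ and $c+1$. All rows are at most $c$
and all columns are at least $c+1$. By (G3), the only row with letter $\rend$ is
$1$ and the only such column is $n$. Again by (G4), the layer $Z$ holds at all
pairs in $\{c+1,\dots,n\}$, and $\bar Z$ holds at all pairs in $[c]$.

Consider a passage of the chain through a transport layer $T_p$ of the right
move. It enters at a cell $(x,y)$ of column parity $p$. By the guards, $T_p$
contains no pair in $[c]$, and each of its pairs in $\{c+1,\dots,n\}$ is a step of
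$S_p$. It does not contain two successive steps, since transitivity would then
give a step between non-consecutive elements. Hence transitivity is applied at
most once during the passage, and it can only lead to $(x,y+1)$. The chain leaves
$T_p$ at a cell of column parity $1-p$. Therefore $(x,y+1)$ is such a cell, and
$S_p(y,y+1)$ holds. This step lies in $X_0$ by Claim~\ref{cl:union}.

The chain thus stays in one row and visits all of $c+1,\dots,n$ in turn. So these
elements are columns with alternating parities and with the required steps. The
mirror image of this argument applies to the up move and the rows $c,\dots,1$.
Hence the grid is complete.

We have also seen that the chain stays in the column of $\gamma$ until it uses
(V3), and stays in one row afterwards. The other premises of (V3) lie in $X_0$
and are described by Claim~\ref{cl:run}. Together with (V1), this gives the second
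statement.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}(b) and (c)]
We answer no if $X_0$ is inconsistent or if the set of all good facts violates
the choice rule. Otherwise, if there is no new output fact, we answer yes. This
is correct: when $\Gamma$ is the set of all good facts, $X_\Gamma$ inherits (V5)
from $X_0$ and is a completion by Claim~\ref{cl:union}.

In the remaining case, Claims~\ref{cl:complete} and~\ref{cl:run} give a complete
grid and a formula $\Phi_w$. Say that the value $\varepsilon$ is \emph{permitted}
for the variable $j$ if all facts $C(x,c+1+j)$ other than
$\gamma_{j,1-\varepsilon}$ are good. We show that the input is completable if and
only if $\Phi_w$ has a solution that uses only permitted values. This proves (b),
since either some variable has no permitted value, or the permitted values
describe a partial assignment.

A completion contains $\gamma_{j,0}$ or $\gamma_{j,1}$ by the choice rule. It
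does not contain both, by Claim~\ref{cl:run} and (V5), because $j$ occurs in a
clause. Let $\gamma_{j,\alpha(j)}$ be the one that it contains. Then $\alpha$
satisfies $\Phi_w$ by (V5). As $\gamma_{j,1-\alpha(j)}$ is missing, the choice
rule forces all other facts $C(x,c+1+j)$. So they are good, and $\alpha(j)$ is
permitted.

Conversely, let $\alpha$ be a solution with permitted values. Let $\Gamma$
consist of all good facts other than the $\gamma_{j,1-\alpha(j)}$. Then
$X_\Gamma$ satisfies the choice rule, and by Claim~\ref{cl:union} it remains to
check (V5). A row without a clause has no new output fact. Now consider the
$i$-th literal of the clause in a row $x$. Let $j$ be its variable and $\eta$ its
value under $\alpha$. The consistent set $X_{\gamma_{j,\alpha(j)}}$ contains
$B_{i,\eta}(x,n)$, so $B_{i,1-\eta}(x,n)\notin X_0$. By
Claim~\ref{cl:complete}, this fact is not new for any member of $\Gamma$ either.
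Hence the output facts in row $x$ are exactly the values of the literals under
$\alpha$, and (V5) holds.

For (c), suppose that $\Phi$ rejects every input. Then $M$ never accepts, so the
last case cannot occur. If an input is not completable, then either $X_0$ is
inconsistent, or there are two facts $C(x,z),C(y,z)$ that are not good. The
closures do not depend on the minus entries, and one minus entry at most is
needed to keep a closure inconsistent. Hence at most two minus entries suffice to
keep the input non-completable.
\end{proof}

\section{Proof of Theorems~\ref{thm:examples} and~\ref{thm:undecidable}}

Write $3$-CNF formulas as binary words so that a formula can be padded to any
greater length and substituting constants does not increase the length. Let
$\Lambda\subseteq\mathbb N$ be decidable in polynomial time on unary inputs.
Consider the encoding that outputs the formula $w$ if $|w|\in\Lambda$, and
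rejects otherwise. By substituting and padding, its extension problem is
equivalent to
\[
 \mathrm{3SAT}_\Lambda=\{w\in\mathrm{3SAT}: |w|\in\Lambda\}.
\]
Let $\F_\Lambda$ be the local family that Theorem~\ref{thm:main} computes for
this encoding.

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
(a) We recall Ladner's argument~\cite{Ladner}. Let statement $2i$ be that the
$i$-th polynomially clocked machine decides $\mathrm{3SAT}_\Lambda$. Let
statement $2i+1$ be that the $i$-th polynomially clocked oracle machine decides
3SAT with oracle $\mathrm{3SAT}_\Lambda$. Put
$\Lambda=\{n:g(n)\text{ is even}\}$, where $g(0)=0$ and $g(n+1)$ is defined as
follows. Spend $n$ steps on a brute-force search for a counterexample to
statement $g(n)$, which needs only the values $g(0),\dots,g(n)$. Let
$g(n+1)=g(n)+1$ if one is found, and $g(n+1)=g(n)$ otherwise. Then $g(n)$ is
computable in time polynomial in $n$.

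If $g$ were eventually constant, the corresponding statement would be true, with
$\Lambda$ cofinite in the even case and finite in the odd case. Both cases give
$\PP=\NP$. Hence all the statements are false, and $\F_\Lambda$ is as required.

To raise the rank of a local family $\F$ by one, append an arbitrary sign to its
words, and call the result $\F'$. A mapping $\sigma$ avoids $\F'$ if and only if,
for each $x$, the mapping $X\mapsto\sigma(\{x\}\cup X)$ on the elements larger
than $x$ avoids $\F$. These conditions concern disjoint sets of tuples, so
$\F'$-\Comp\ is Turing reducible to $\F$-\Comp. Conversely, an instance of
$\F$-\Comp\ can be placed at $x=1$, with all other tuples unset. If it has a
completion, then restrictions of this completion serve for all $x>1$. So the two
problems are Turing equivalent.

(b) Primality is in \PP~\cite{AKS}. Hence, given an integer $w\ge2$, we can build
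in polynomial time a circuit that accepts just one input, namely the sorted list
of prime factors of $w$ in a fixed format. Let $\Phi_w$ be the $3$-CNF with one
variable per input and gate which says that the circuit accepts~\cite{Tseitin}.
It has exactly one solution. An oracle for factoring lets us compute this
solution and hence decide $\Phi$-\Ext. An oracle for $\Phi$-\Ext\ lets us read off
the solution bit by bit. Now apply Theorem~\ref{thm:main}.

(c) Let $\Phi$ output the $3$-CNF $w$ if it has at most $\log_2|w|$ variables,
and reject otherwise. Then $\Phi$-\Ext\ is in \PP, and so is $\F$-\Comp\ for the
family of Theorem~\ref{thm:main}. Every $3$-CNF can be padded to an input that is
not rejected, so it has a gadget. Every Boolean formula is equivalent to a
$3$-CNF with existentially quantified auxiliary variables, and we simply leave
the tuples of these variables unset.
\end{proof}

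\begin{proof}[Proof of Theorem~\ref{thm:undecidable}]
Given a Turing machine $U$, let $H$ be the set of all $n$ such that $U$ halts on
the empty input within $n$ steps. This set is cofinite if $U$ halts, and empty
otherwise.

(a) Assume $\PP\ne\NP$. Then $\F_{\mathbb N\setminus H}$-\Comp\ is \NP-complete
if and only if $U$ does not halt. Likewise, $\F_H$-\Comp\ is in \PP\ if and only
if $U$ does not halt. Both families are computable from $U$, and the non-halting
machines are not recursively enumerable.

(b) Let $\Phi$ output $\psi=x_1\vee\dots\vee x_{579}$ if $|w|\in H$, and reject
otherwise. Construct $\LL$ and $\F$ as in the proof of Theorem~\ref{thm:main}. If
$U$ halts, then $\F$ has a gadget for $\psi$.

Suppose that $U$ does not halt and that $\sigma$ is a gadget for $\psi$ on $[N]$.
Clearly $N\ge r+1$. Let $\alpha$ be the all-minus assignment. Then
$\sigma_\alpha$ extends to a solution of none of the at most $289$ formulas in
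Lemma~\ref{lem:packing}(b). By Lemma~\ref{lem:grid}(c) and the remarks in
Section~\ref{sec:prelim}, each of these formulas has the two-minus property.
Hence the plus entries of $\sigma_\alpha$ together with at most $578$ of its minus
entries are already non-completable. The tuple of some variable $x_i$ is not
among these entries. Changing $x_i$ to plus therefore leaves the mapping
non-completable, although $\psi$ is now satisfied. This is a contradiction.

Thus $\F$ has a gadget for $\psi$ exactly when $U$ halts. A computable bound on
the size of a smallest gadget would make this decidable by exhaustive search.
\end{proof}

\section{Conclusion}

We showed that patterns on $r+1$ elements, with $r$ unrestricted, realize the
complexity of the extension problem of every $k$-SAT encoding. Unless $\PP=\NP$,
there is therefore neither a dichotomy nor a complete automatic hardness prover
for all ranks at once.

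A classification remains possible for restricted families. Ours contain words
with $r-1$ consecutive plus signs and words with $r-1$ consecutive minus signs,
so they lie outside the scope of the combination lemma in~\cite{BSS}. Two
questions seem natural. What is the smallest rank with an \NP-intermediate local
family, assuming $\PP\neq\NP$? And does Theorem~\ref{thm:main} hold for families
that are closed under reversing all signs, as cyclic orders and generalized
signotopes are?

\end{document}
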